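\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}

\title{Bilinear control of a degenerate volume-filling chemotaxis model:\\ Approximate tracking of the cell density and its exact waiting time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We study a fully parabolic chemo-attraction system with volume-filling effect in a smooth bounded domain of dimension at least two. The diffusion may degenerate both at vacuum and at saturation. The only control is a bilinear term, of unrestricted size, acting on the chemical in a subdomain. Let $T_*$ be the minimal time needed to steer the linear Neumann heat equation from $0$ to $1$ through non-negative states, by a source in that subdomain. We prove that, on any compact time interval after $T_*$, the density of a suitably controlled weak solution follows any prescribed continuous path of densities with values in $[0,1]$ and the correct mass, with arbitrarily small $L^2$ error, uniformly in time. No smallness is required of the data. If the control region is smooth, interior and has connected complement, then $T_*$ is positive and sharp: on any time window that opens before $T_*$, the controlled densities form a nowhere dense set. The waiting time for tracking is thus independent of the initial state, of the diffusion law and of the chemotactic sensitivity.
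\end{abstract}

\section{Introduction}
In the chemotaxis model of Keller and Segel \cite{KS}, cells drift along the gradient of a chemical that they produce. Adding or removing this chemical is therefore a way of moving the cells without touching them. When the rate of supply is proportional to the concentration, the control is called bilinear, and the concentration stays non-negative whatever the sign of the control.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with smooth boundary, let $\Omega_c\subset\Omega$ be open and non-empty, and let $T>0$. We consider the system studied by Chamoun, Saad, Sayah and Serhal \cite{CSSS}:
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_tN-\nabla\cdot(a(N)\nabla N)+\nabla\cdot(\chi(N)\nabla C)=0&&\text{in }(0,T)\times\Omega,\\
&\partial_tC-\Delta C=\alpha N-\beta C+fC1_{\Omega_c}&&\text{in }(0,T)\times\Omega.
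\end{aligned}\right.
\end{equation}
With $\eta$ the outward unit normal, the boundary and initial conditions are
\begin{gather}
a(N)\nabla N\cdot\eta=0,\qquad\nabla C\cdot\eta=0\qquad\text{on }(0,T)\times\partial\Omega,\label{bc}\\
N(0)=N_0,\qquad C(0)=C_0.\label{ic}
\end{gather}
Here $N$ is the cell density, $C$ the concentration and $f$ the control. The sensitivity $\chi$ vanishes at $N=0$ and at the packing threshold $N=1$, which is the volume-filling effect of \cite{HP}. The diffusion coefficient $a$ may vanish at both values too.

For $f=0$, the theory of weak solutions goes back to Lauren\c cot and Wrzosek \cite{LW} and to Bendahmane, Karlsen and Urbano \cite{BKU}. Recent contributions include \cite{GJZ,SY}.

For the controlled system, \cite{CSSS} addresses the minimization of a time-integrated distance to desired states, the existence of optimal controls and the adjoint problem. It does not say how close to a desired density the cells can be brought. The controllability results that we know for chemotaxis concern linear diffusion. Those of Guo and Zhang \cite{GZ}, Chaves-Silva and Guerrero \cite{CG}, and Tao and Zhang \cite{TZ} are local. In \cite{CG} the control acts on the chemical, near a constant state. Tao and Yang \cite{TY} recently obtained global controllability to positive trajectories for a chemotaxis--fluid system, using boundary controls on the cells, the chemical and the fluid velocity. For heat equations, Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} and Pighin and Zuazua \cite{PZ} showed that a non-negativity constraint creates a positive minimal control time.

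We ask whether the chemical alone, handled in a small region, can make the cells follow an arbitrary motion, and from what time on. We show that it can, approximately, and that for smooth interior control regions with connected complement the threshold is exactly a minimal time $T_*$ of the kind introduced in \cite{LTZ}.

The reason is the following. By any time after $T_*$ the domain can be filled with a very large, spatially uniform stock of chemical. The cells do not feel this stock, but it removes the sign constraint. Short pulses then rewrite the chemical field, at the price of disturbing the cells only on a connected set of small volume. Conversely, to maintain even one spot of prescribed density, the control has to build such a uniform stock. The use of a large reference trajectory is in the spirit of Coron's return method \cite{Co}. The pulses rest on Runge approximation for the heat equation \cite{J,EGP}; Runge's theorem was used to move fluid patches in \cite{GH}.

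The paper is organized as follows.
\begin{itemize}
\item Section 2 gives the assumptions and the main results.
\item Section 3 collects energy estimates and compactness properties of weak solutions.
\item Section 4 studies the linear waiting time $T_*$.
\item Section 5 proves that tracking is possible after $T_*$.
\item Section 6 proves that it fails before $T_*$.
\item Section 7 concludes.
\end{itemize}

\section{Preliminaries and main results}
Throughout the paper, the data satisfy
\begin{align}
&a,\chi\in\mathcal C^1[0,1],\quad a>0\text{ and }\chi>0\text{ on }(0,1),\quad\chi(0)=\chi(1)=0,\quad\alpha>0,\quad\beta\ge0,\label{H1}\\
&0\le N_0\le1,\quad m:=\frac1{|\Omega|}\int_\Omega N_0\,dx\in(0,1),\quad 0\le C_0\in L^\infty(\Omega).\label{H2}
\end{align}
Thus $a$ may vanish at $0$ and $1$ to any order, and no relation between $a$ and $\chi$ is imposed. For the negative results we also assume that
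\begin{equation}\label{H3}
\Omega_c\text{ is smooth},\qquad\overline{\Omega_c}\subset\Omega,\qquad D:=\Omega\setminus\overline{\Omega_c}\text{ is connected}.
\end{equation}
We write $\norm\cdot$ for the norm of $L^2(\Omega)$, $A(r)=\int_0^ra$ and $\cL=\partial_t-\Delta+\beta$. All linear equations carry the homogeneous Neumann condition on $\partial\Omega$. Since mass is conserved, densities lie in the closed convex set
\[
\cM=\Big\{M\in L^2(\Omega):\ 0\le M\le1,\ \int_\Omega M\,dx=m|\Omega|\Big\},
\]
which we equip with the $L^2$ distance.

\begin{definition}\label{def}
Let $I=(s,s')$ and $g\in L^\infty(I\times\Omega)$. A \textbf{weak solution with source} $g$ on $[s,s']$ is a pair $(N,C)$ such that $N:[s,s']\to\cM$ is weakly continuous, $C\in L^\infty(I\times\Omega)\cap\mathcal C([s,s'];L^2(\Omega))$,
\[
A(N),\,C\in L^2(I;H^1(\Omega)),\qquad\partial_tN,\,\partial_tC\in L^2(I;H^1(\Omega)'),
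\]
and, for a.e.\ $t$ and all $v\in H^1(\Omega)$,
\begin{align}
\langle\partial_tN,v\rangle+\int_\Omega(\nabla A(N)-\chi(N)\nabla C)\cdot\nabla v\,dx&=0,\label{wN}\\
\langle\partial_tC,v\rangle+\int_\Omega\nabla C\cdot\nabla v\,dx&=\int_\Omega(\alpha N-\beta C+g)v\,dx.\notag
\end{align}
It is \textbf{free} if $g=0$. It is a \textbf{controlled solution} if $s=0$, \eqref{ic} holds, $C\ge0$, and $g=fC1_{\Omega_c}$ for some $f\in L^\infty(I\times\Omega_c)$.
\end{definition}

Controlled solutions are the weak solutions of \eqref{sys}--\eqref{ic} in the sense of \cite{CSSS}. We do not use uniqueness, for which a sufficient condition is stated in \cite[Theorem 2.3]{CSSS}. Our positive result provides a control together with a corresponding solution, and our negative result holds for all solutions. Note that the second component of a free solution may change sign.

Call $\tau>0$ \emph{admissible} if there are $g\in L^\infty((0,\tau)\times\Omega_c)$ and $\Psi$ with
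\begin{equation}\label{lin}
\partial_t\Psi-\Delta\Psi=g1_{\Omega_c}\ \text{ and }\ \Psi\ge0\ \text{ in }(0,\tau)\times\Omega,\qquad\Psi(0)=0,\qquad\Psi(\tau)=1.
\end{equation}
The \emph{waiting time} $T_*$ is the infimum of the admissible times. It depends only on $\Omega$ and $\Omega_c$. By Proposition \ref{bounds}, it is finite, and it is positive unless $\Omega_c$ is dense in $\Omega$.

\begin{theorem}\label{pos}
Assume \eqref{H1}--\eqref{H2} and let $T_*<T_1<T$. For every $N_d\in\mathcal C([T_1,T];\cM)$ and every $\eps>0$, there is a controlled solution on $[0,T]$ such that
\[
\sup_{T_1\le t\le T}\norm{N(t)-N_d(t)}<\eps.
\]
In particular, the final densities $N(T)$ are dense in $\cM$ for every $T>T_*$.
\end{theorem}

We say that $N_d$ has a \emph{spot} on $(s_1,s_2)$ if there are balls $B'\Subset B\Subset D$ and numbers $\rho,\rho'\in(0,1)$ with $\chi(\rho)\ne\chi(\rho')$ such that $N_d=\rho'$ on $(s_1,s_2)\times B'$ and $N_d=\rho$ on $(s_1,s_2)\times(B\setminus B')$.

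\begin{theorem}\label{neg}
Assume \eqref{H1}--\eqref{H3}. Let $0\le s_1<s_2\le T$ with $s_1<T_*$, and let $N_d$ have a spot on $(s_1,s_2)$. Then
\[
\inf\int_{s_1}^{s_2}\!\!\int_B|N-N_d|^2\,dx\,dt>0,
\]
where the infimum runs over all controlled solutions on $[0,T]$.
\end{theorem}

The two theorems determine when tracking becomes as good as the constraints allow, as the price of the control tends to zero. Consider
\[
J_\gamma(N,f)=\frac12\int_{T_1}^T\norm{N-N_d}^2dt+\frac\gamma2\int_0^T\!\!\int_{\Omega_c}f^2\,dx\,dt.
\]
This is the functional of \cite{CSSS} with observation window $(T_1,T)$ and no target for $C$. We take its infimum over all controlled solutions and their controls, without pointwise constraints on $f$.

\begin{corollary}\label{cor}
Assume \eqref{H1}--\eqref{H3} and let $0\le T_1<T$. The densities of the controlled solutions form a dense subset of $L^2(T_1,T;\cM)$ if $T_1\ge T_*$, and a nowhere dense subset if $T_1<T_*$. The identity
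\[
\lim_{\gamma\downarrow0}\ \inf J_\gamma=\frac12\int_{T_1}^T\operatorname{dist}(N_d(t),\cM)^2\,dt
\]
holds for every $N_d\in L^2((T_1,T)\times\Omega)$ if and only if $T_1\ge T_*$.
\end{corollary}

Below, $K$ denotes constants that depend only on the data and on $T$. We freely use the standard properties of the Neumann heat semigroup: its kernel is positive, $e^{t\Delta}:L^2(\Omega)\to\mathcal C^1(\overline\Omega)$ is compact for $t>0$, and $\norm{\nabla e^{t\Delta}v}_{L^q}\le K(1+t^{-1/2})\norm v_{L^q}$ for $q=2,\infty$. For $v$ with zero mean, $\cG v$ is the zero-mean solution of $-\Delta\cG v=v$. The norm $\norm v_*=\norm{\nabla\cG v}$ is equivalent to that of $H^1(\Omega)'$ on such functions, and elliptic regularity gives
\begin{equation}\label{green}
\norm{\cG v}_{L^\infty}+\norm{\cG v}_{H^2}\le K\norm v_{L^\infty}.
\end{equation}

\section{Energy estimates and compactness of weak solutions}
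Set $E(r)=\int_0^rA$ and, for $M,M'\in\cM$,
\[
\cE(M)=\int_\Omega E(M)\,dx,\qquad\cE(M'|M)=\cE(M')-\cE(M)-\int_\Omega A(M)(M'-M)\,dx.
\]
The function $E$ is strictly convex. So for each $\delta>0$ there is $K_\delta$ such that $|r'-r|^2\le\delta+K_\delta\big(E(r')-E(r)-A(r)(r'-r)\big)$ on $[0,1]^2$. Hence there is a continuous non-decreasing function $\varpi$, with $\varpi(0)=0$, such that
\begin{equation}\label{conv}
\norm{M'-M}\le\varpi\big(\cE(M'|M)\big).
\end{equation}

\begin{lemma}
Every weak solution satisfies $N\in\mathcal C([s,s'];\cM)$. For $\zeta\in\mathcal C^1(\overline\Omega)$, the function $\int_\Omega\zeta^2E(N)\,dx$ is absolutely continuous in time, and
\begin{gather}
\frac d{dt}\cE(N)=-\norm{\nabla A(N)}^2+\int_\Omega\chi(N)\nabla C\cdot\nabla A(N)\,dx,\label{en0}\\
\frac d{dt}\int_\Omega\zeta^2E(N)\,dx+\frac12\norm{\zeta\nabla A(N)}^2\le K\norm{\zeta\nabla C}^2+K\norm{\nabla\zeta}^2.\label{en}
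\end{gather}
\end{lemma}
\begin{proof}
The functional $\int\zeta^2E(M)$, extended by $+\infty$ outside $\cM$, is convex and lower semicontinuous on $H^1(\Omega)'$, and $\zeta^2A(N(t))$ is a subgradient at $N(t)$. The chain rule for convex functionals \cite[Lemme 3.3]{Br} gives absolute continuity, with derivative $\langle\partial_tN,\zeta^2A(N)\rangle$. Then \eqref{en0} and \eqref{en} follow from \eqref{wN} and Young's inequality. Strong continuity follows from \eqref{conv}.
\end{proof}

\begin{lemma}\label{up}
Let $M_n:[r,s']\to\cM$ converge to $M\in\mathcal C([r,s'];\cM)$ both in $L^2((r,s')\times\Omega)$ and uniformly for $\norm\cdot_*$. Suppose that, for some $L$,
\[
\cE(M_n(t))\le\cE(M_n(\tau))+L(t-\tau)+o(1)\quad\text{uniformly in }r\le\tau\le t\le s'.
\]
Then $\norm{M_n(t)-M(t)}\to0$ uniformly on $[r',s']$ for every $r'\in(r,s')$.
\end{lemma}
\begin{proof}
Averaging over $\tau\in(t-\delta,t)$ gives $\cE(M_n(t))\le\delta^{-1}\int_{t-\delta}^t\cE(M)\,d\tau+L\delta+o(1)$. Since $\delta$ is arbitrary, $\cE(M_n(t))\le\cE(M(t))+o(1)$ uniformly on $[r',s']$. The functions $A(M(t))$ form a compact subset of $L^2(\Omega)$, so $\int A(M)(M_n-M)\,dx\to0$ uniformly. We conclude by \eqref{conv}.
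\end{proof}

\begin{lemma}\label{comp}
Let $s\le s_n<s'$ with $s_n\to s$. Let $(N_n,c_n)$ be free solutions on $[s_n,s']$ such that $c_n(s_n)\rightharpoonup p$ in $L^2(\Omega)$, where $p\in L^\infty(\Omega)$. There are a subsequence and a free solution $(N,c)$ on $[s,s']$, with $c(s)=p$, such that:
\begin{enumerate}
\item[(i)] $\sup_{[s_n,s']}\norm{N_n-N}_*\to0$, $\sup_{[r,s']}\norm{N_n-N}\to0$ for every $r\in(s,s')$, and $c_n(s')\to c(s')$ in $L^\infty(\Omega)$;
\item[(ii)] if $s_n\le t_n\to s$, then $\limsup\big[\cE(N_n(t_n))-\cE(N_n(s_n))\big]\le K\limsup\norm{c_n(s_n)-p}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The gradients $\nabla c_n$ are bounded in $L^2((s_n,s')\times\Omega)$. By \eqref{en} and \eqref{wN}, $A(N_n)$ is bounded in $L^2(s_n,s';H^1)$ and $\partial_tN_n$ in $L^2(s_n,s';(H^1)')$. Extend $N_n$ by $N_n(s_n)$ on $[s,s_n]$. Since $\cM$ is compact in $(H^1)'$, Ascoli's theorem gives a subsequence converging to some $N$ uniformly for $\norm\cdot_*$. It follows that
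\[
\int_{s_n}^{s'}\cE(N_n|N)\,dt\le\int_{s_n}^{s'}\!\!\int_\Omega\big(A(N_n)-A(N)\big)(N_n-N)\,dx\,dt\longrightarrow0,
\]
by duality for the term with $A(N_n)$ and by weak convergence for the term with $A(N)$. Hence $N_n\to N$ in $L^q((s,s')\times\Omega)$ for all finite $q$. By Duhamel's formula, $c_n(t)\to c(t)$ in $L^\infty(\Omega)$ for $t>s$, where $\cL c=\alpha N$ and $c(s)=p$. The gradients $\nabla c_n$ and $\nabla A(N_n)$ converge weakly, so $(N,c)$ is a free solution. On $[r,s']$ with $r>s$, the norm $\norm{\nabla c_n(t)}$ is uniformly bounded for large $n$. So \eqref{en} and Lemma \ref{up} complete the proof of (i).

For (ii), the function $e^{(t-s_n)(\Delta-\beta)}(c_n(s_n)-p)$ has squared gradient with space-time integral at most $\frac12\norm{c_n(s_n)-p}^2$. The rest of $c_n$ starts from $p$ and has a bounded source, so its gradient tends to zero in $L^2((s_n,t_n)\times\Omega)$. Now apply \eqref{en} with $\zeta=1$.
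\end{proof}

The next statement is a routine variant of the existence results in \cite{BKU,CSSS}.

\begin{lemma}\label{exist}
For every bounded source and all initial data in $\cM\times L^\infty(\Omega)$, a weak solution exists.
\end{lemma}
\begin{proof}
Let $\pi$ be the projection of $\mathbb R$ onto $[0,1]$. Replace $a(N)$, $\chi(N)$ and $\alpha N$ by $a(\pi N)+\eps$, $\chi(\pi N)$ and $\alpha\pi N$. Freezing $\pi N$ gives a triangular linear system with uniform energy bounds, so Schauder's theorem in $L^2$ provides a solution. Testing with $(N-1)^+$ and $N^-$, for which the chemotactic term vanishes, gives $0\le N\le1$. Estimate \eqref{en} holds uniformly in $\eps\le1$ with $A(N)+\eps N$ in place of $A(N)$. We let $\eps\to0$ as in the first part of the proof of Lemma \ref{comp}.
\end{proof}

\section{The waiting time of the heat equation}
We use the null controllability of the Neumann heat equation with bounded controls \cite{FI,FGGP}: for each $\sigma>0$, every $y_0\in L^2(\Omega)$ can be steered to $0$ in time $\sigma$ by a source $g1_{\Omega_c}$ with $\norm g_{L^\infty}\le K_\sigma\norm{y_0}$. It has the following consequence.
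\begin{quote}
\textbf{(P)} For each $\sigma>0$, every $Y_0\ge0$ sufficiently close to $1$ in $L^2(\Omega)$ can be steered to $1$ in time $2\sigma$, through non-negative states, by a bounded source in $\Omega_c$.
\end{quote}
Indeed, after a free evolution of length $\sigma$, the difference $Y-1$ is small in $L^\infty$. We steer it to zero with a small control, and it stays smaller than $1$ by the maximum principle.

\subsection{Bounds on the waiting time}
The following argument is of the type used in \cite{LTZ}.

\begin{proposition}\label{bounds}
The time $T_*$ is finite. If $\Omega\setminus\Omega_c$ contains a ball of radius $R$, then
\[
T_*\ge\frac{2\log(j_2/j_1)}{j_2^2-j_1^2}\,R^2,
\]
where $j_1<j_2$ are the first positive zeros of the Bessel function $J_{d/2-1}$. For $d=2$ this gives $T_*\ge0.067R^2$.
\end{proposition}
\begin{proof}
Apply the source $|\Omega||\Omega_c|^{-1}1_{\Omega_c}$ during one unit of time and then wait. The solution is non-negative and tends to $1$, so (P) gives $T_*<\infty$.

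Let $B$ be the ball, and let $e_1,e_2$ be its first radial Dirichlet eigenfunctions, with eigenvalues $\lambda_k=j_k^2/R^2$ and normal derivative $-1$. Then $\int_Be_k=|\partial B|/\lambda_k$. Testing \eqref{lin} with $e_k$ on $B$ gives
\[
\frac{|\partial B|}{\lambda_k}=\int_0^\tau e^{-\lambda_k(\tau-t)}\int_{\partial B}\Psi\,dS\,dt.
\]
Since $\Psi\ge0$, we obtain $\lambda_2^{-1}\ge e^{-(\lambda_2-\lambda_1)\tau}\lambda_1^{-1}$.
\end{proof}

\subsection{Relaxation of the linear problem}
In Section 6 we shall meet solutions that are defined only outside the control region, with no bound near its boundary. They cannot reach $1$ faster.

\begin{proposition}\label{relax}
Assume \eqref{H3}. Let $\Psi\ge0$ be a smooth solution of the heat equation on $[0,\tau]\times(D\cup\partial\Omega)$, with the Neumann condition on $\partial\Omega$. If $\Psi(0)=0$ and $\Psi(\tau)=1$ in $D$, then $T_*\le\tau$.
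\end{proposition}
\begin{proof}
\emph{Step 1: smooth boundary values.} Fix $\tau'>\tau$. For $0\le b\in\mathcal C_c^\infty((0,\tau')\times\partial\Omega_c)$, let $v_b\ge0$ solve the heat equation in $D$ with $v_b(0)=0$ and $v_b=b$ on $\partial\Omega_c$. We claim that $1$ lies in the $L^2(D)$-closure of the convex cone $\{v_b(\tau')\}$. By the Hahn--Banach theorem, it suffices to prove $\int_Dz_1\ge0$ whenever $z_1\in L^2(D)$ satisfies $\int_Dz_1v_b(\tau')\ge0$ for all $b$.

Let $\partial_tz+\Delta z=0$ in $D$, with $z(\tau')=z_1$ and $z=0$ on $\partial\Omega_c$. This function is smooth on $[0,\tau')\times\overline D$. With $\eta$ pointing out of $D$,
\[
\int_Dz_1v_b(\tau')\,dx=-\int_0^{\tau'}\!\!\int_{\partial\Omega_c}b\,\partial_\eta z\,dS\,dt.
\]
Hence $\partial_\eta z\le0$ on $\partial\Omega_c$, and $\int_Dz$ is non-decreasing in time. It remains to show that $\int_Dz(\tau)\ge0$.

Let $(\lambda,e)$, $e>0$, be the principal eigenpair of $-\Delta$ in $D$ with the boundary conditions of $z$. By adding an arbitrarily small positive multiple of $e^{\lambda t}e(x)$ to $z$ and using Hopf's lemma, we may assume that $\partial_\eta z<0$ on $[0,\tau]\times\partial\Omega_c$. Then $z\ge\kappa\operatorname{dist}(x,\partial\Omega_c)$ on $[0,\tau]\times V$, for some $\kappa>0$ and a thin collar $V\subset D$ of $\partial\Omega_c$.

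Let $F_\delta$ be smooth and convex, with $F_\delta(r)=0$ for $r\le\delta/2$ and $F_\delta(r)=r-\delta$ for $r\ge2\delta$. Set $z_\delta=F_\delta(z)$ in $V$ and $z_\delta=z-\delta$ in $D\setminus V$. For small $\delta$, this function is smooth on $[0,\tau]\times\overline D$, vanishes near $\partial\Omega_c$ and satisfies the Neumann condition on $\partial\Omega$. Therefore
\[
\frac d{dt}\int_D\Psi z_\delta\,dx=\int_D\Psi(\partial_t+\Delta)z_\delta\,dx=\int_V\Psi F_\delta''(z)|\nabla z|^2\,dx\ge0.
\]
Thus $\int_Dz_\delta(\tau)\ge0$, and $\delta\to0$ proves the claim.

\emph{Step 2: extension to $\Omega$.} Fix $\sigma>0$. Let $P\ge0$ solve $\partial_tP-\Delta P=1_{\Omega_c}$ in $\Omega$ with $P(-\sigma)=0$. Then $P\ge p_0>0$ on $[0,\tau']\times\Omega$. Given $\eps>0$, choose $v=v_b$ with $\norm{v(\tau')-1}_{L^2(D)}<\eps$. Extend $v$ smoothly into $\Omega_c$, and by zero for $t\le0$. Cut the extension off so close to $\partial\Omega_c$ that $v\ge-\eps p_0$ and $\norm{v(\tau')}_{L^2(\Omega_c)}<\eps$. Choose $0\le\xi\in\mathcal C_c^\infty(\Omega_c)$ with $\norm{\xi-1}_{L^2(\Omega_c)}<\eps$. The function
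\[
Y=v+\eps P+\max(t,0)\,\xi/\tau'
\]
is non-negative, vanishes at $t=-\sigma$ and solves the heat equation with a bounded source in $\Omega_c$. Moreover, $\norm{Y(\tau')-1}=O(\eps)$. By (P), the time $\tau'+3\sigma$ is admissible. Let $\sigma\to0$ and $\tau'\to\tau$.
\end{proof}

\section{Tracking after the waiting time}
This section proves Theorem \ref{pos}. All times lie in $[0,T]$.

\subsection{Construction of a stock of chemical}
\begin{definition}
A pair $(M,p)\in\cM\times L^\infty(\Omega)$ is \textbf{accessible} at time $s$ if there are controlled solutions $(N_n,C_n)$ on $[0,s]$ and numbers $\Lambda_n\to+\infty$ such that
\[
N_n(s)\to M\ \text{ in }L^2(\Omega),\qquad C_n(s)-\Lambda_n\to p\ \text{ in }L^\infty(\Omega).
\]
\end{definition}

\begin{lemma}\label{stock}
At every time $s>T_*$, some pair is accessible.
\end{lemma}
\begin{proof}
Choose an admissible $\tau$ and $\sigma>0$ with $\sigma+\tau<s$. Take $g,\Psi$ from \eqref{lin}. Extend $g$ by zero, and extend $\Psi$ by $0$ before time $0$ and by $1$ after time $\tau$. By Lemma \ref{exist}, there is a weak solution $(N_n,C_n)$ with data \eqref{ic} and source $g_n=ne^{-\beta t}g(t-\sigma)1_{\Omega_c}$. We have
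\[
C_n=ne^{-\beta t}\Psi(t-\sigma)+W_n,\qquad\cL W_n=\alpha N_n,\qquad W_n(0)=C_0.
\]
Here $W_n\ge0$. Since $\alpha m>0$ and the heat kernel is positive, $W_n$ has a positive lower bound on $[\sigma,s]\times\Omega$. Hence $f_n=g_n/C_n$, taken to be zero for $t<\sigma$, is bounded, and $(N_n,C_n)$ is a controlled solution. On $[\sigma+\tau,s]$, the pairs $(N_n,W_n)$ are free solutions with uniformly bounded data. Lemma \ref{comp}(i), applied to a subsequence, gives the result with $\Lambda_n=ne^{-\beta s}$.
\end{proof}

\subsection{Resetting the chemical field}
We first prove the Runge-type statement that we need, by the usual duality argument.

\begin{lemma}\label{pulse}
Let $U\subset\Omega$ be open and connected, with $U\cap\Omega_c\ne\emptyset$. Let $\mu\in L^2(\Omega)$ vanish outside $U$, and let $\tau,\eps>0$. There is $g\in\mathcal C_c^\infty((0,\tau)\times\Omega_c)$ such that the solution of $\cL\Phi=g$, $\Phi(0)=0$, satisfies
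\[
\norm{\Phi(\tau)-\mu}+\norm{\nabla\Phi}_{L^2((0,\tau)\times(\Omega\setminus U))}<\eps.
\]
\end{lemma}
\begin{proof}
Let $(z_1,F)$ be orthogonal in $L^2(\Omega)\times L^2((0,\tau)\times(\Omega\setminus U))^d$ to all the pairs $(\Phi(\tau),\nabla\Phi)$. Let $z\in L^2(0,\tau;H^1)\cap\mathcal C([0,\tau];L^2)$ solve
\[
-\langle\partial_tz,v\rangle+\int_\Omega(\nabla z\cdot\nabla v+\beta zv)\,dx=\int_{\Omega\setminus U}F\cdot\nabla v\,dx\quad\forall v\in H^1(\Omega),\qquad z(\tau)=z_1.
\]
Taking $v=\Phi$ gives $\iint gz=0$ for all $g$, so $z=0$ in $(0,\tau)\times\Omega_c$. In $(0,\tau)\times U$, the function $e^{-\beta t}z$ solves the backward heat equation and is therefore analytic in $x$. Since $U$ is connected, $z$ vanishes there, and $z_1=0$ in $U$. Thus $(z_1,F)$ is orthogonal to $(\mu,0)$.
\end{proof}

Inside $U$ we have no useful bound on the drift, and the cells may be rearranged in any way. But $0\le N\le1$, so a set of small volume holds few cells. This leads to the key step.

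\begin{proposition}\label{reset}
Let $(M,p)$ be accessible at time $s$ through $(N_n,C_n)$. Let $\phi\in L^\infty(\Omega)$, $\theta\in(0,1)$ and $s'>s$. Then a subsequence can be continued to controlled solutions on $[0,s']$, and there is a free solution $(N,c)$ on $[s,s']$, such that:
\begin{enumerate}
\item[(a)] $c(s)=\phi$ and $\norm{N(s)-M}_{L^1}\le K\theta$;
\item[(b)] $(N(s'),c(s'))$ is accessible at time $s'$ through the continued sequence;
\item[(c)] $\displaystyle\limsup_n\sup_{[s,s']}\norm{N_n-N}\le\varpi_1\big(\theta+\theta^{-1}\norm{\phi-p}^2\big)$, where $\varpi_1(r)=\varpi(Kr)+\sqrt{Kr}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the pulses.} Consider the cubes of a grid of mesh $1/j$ that lie in $\Omega$. In each one, take the concentric open cube of volume fraction $\theta$. Join these small cubes by tubular neighbourhoods of finitely many segments in $\Omega$, with total volume at most $1/j$. This is possible because $d\ge2$. We obtain connected open sets $U_j$ with $|\partial U_j|=0$ and $1_{U_j}\rightharpoonup\theta$ weakly-$*$ in $L^\infty(\Omega)$. They meet $\Omega_c$ for large $j$. With $\mu=\phi-p$ and $\mu_j=\theta^{-1}\mu1_{U_j}$,
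\begin{equation}\label{mu}
\mu_j\rightharpoonup\mu\ \text{ in }L^2(\Omega),\qquad\norm{\mu_j-\mu}^2\to(\theta^{-1}-1)\norm\mu^2.
\end{equation}
For large $j$, choose $\zeta_j\in\mathcal C_c^\infty(\Omega\setminus\overline{U_j})$ with $0\le\zeta_j\le1$ and $\int(1-\zeta_j^2)\le2\theta|\Omega|$. Then choose $\tau_j\to0$ with $\tau_j\norm{\nabla\zeta_j}^2\to0$, and set $s_j=s+\tau_j$. Let $g_j,\Phi_j$ be given by Lemma \ref{pulse} for $U_j,\mu_j,\tau_j$ and $\eps=1/j$, translated to $[s,s_j]$.

\emph{Step 2: the bilinear controls.} The pulses do not depend on the sequence $(N_n,C_n)$. We can therefore extract a subsequence, now indexed by $j$, with
\[
\Lambda_je^{-\beta T}\ge\norm{\Phi_j}_{L^\infty}+\norm p_{L^\infty}+2,\qquad\norm{C_j(s)-\Lambda_j-p}_{L^\infty}\le1.
\]
Continue $(N_j,C_j)$ to $[s,s']$ by Lemma \ref{exist}, with source $g_j$ extended by zero. Write $C_j=\Lambda_je^{-\beta(t-s)}+c_j$. On $[s,s_j]$,
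\[
c_j=\Phi_j+W_j,\qquad\cL W_j=\alpha N_j,\qquad W_j(s)=C_j(s)-\Lambda_j.
\]
The maximum principle gives $W_j\ge-\norm p_{L^\infty}-1$. So $C_j\ge1$ on $[s,s_j]$, and $C_j>0$ afterwards. Thus $f_j=g_j/C_j$ is bounded and the continued pair is a controlled solution.

\emph{Step 3: the cells during the pulse.} Since $W_j(s)\to p$ and $\tau_j\to0$, we have $W_j(s_j)\to p$ in $L^2(\Omega)$ and $\int_s^{s_j}\norm{\nabla W_j}^2dt\to0$. Hence $\int_s^{s_j}\norm{\zeta_j\nabla C_j}^2dt\to0$, and \eqref{en} yields
\begin{equation}\label{during}
\int_s^{s_j}\norm{\zeta_j\nabla A(N_j)}^2dt\le K+o(1),\qquad\sup_{[s,s_j]}\cE(N_j)\le\cE(M)+K\theta+o(1).
\end{equation}
Test \eqref{wN} with $\zeta_j^2v$, where $v\in\mathcal C^1(\overline\Omega)$. For large $j$ and $t\in[s,s_j]$,
\[
\Big|\int_\Omega\zeta_j^2v\,(N_j(t)-N_j(s))\,dx\Big|\le K\sqrt{\tau_j}\,(1+\norm{\nabla\zeta_j})\norm v_{\mathcal C^1}\longrightarrow0.
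\]
The same integral with $1-\zeta_j^2$ in place of $\zeta_j^2$ is at most $2\theta|\Omega|\norm v_{L^\infty}$. So every weak cluster point $M'$ of a sequence $N_j(t_j)$, with $t_j\in[s,s_j]$, satisfies
\begin{equation}\label{cluster}
\norm{M'-M}_{L^1}\le2\theta|\Omega|.
\end{equation}

\emph{Step 4: passage to the limit.} The pairs $(N_j,c_j)$ are free on $[s_j,s']$, and $c_j(s_j)-p-\mu_j\to0$ in $L^2(\Omega)$. By \eqref{mu}, Lemma \ref{comp} provides a free solution $(N,c)$ with $c(s)=\phi$. Its part (i) and \eqref{cluster} give (a) and (b).

For (c), it suffices to estimate $\norm{N_j(t_j)-N(t_j)}$ along subsequences with $t_j\to t$. If $t>s$, it tends to zero. Let $t=s$. Whether $t_j\le s_j$ or $t_j>s_j$, the weak cluster points of $N_j(t_j)$ satisfy \eqref{cluster}. Moreover, \eqref{mu}, \eqref{during} and Lemma \ref{comp}(ii) give
\[
\limsup\cE(N_j(t_j))\le\cE(M)+K\theta+K\theta^{-1}\norm\mu^2.
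\]
Hence $\limsup\cE(N_j(t_j)|M)\le K(\theta+\theta^{-1}\norm\mu^2)$. We conclude by \eqref{conv} and $\norm{N(s)-M}\le\sqrt{K\theta}$.
\end{proof}

Proposition \ref{reset} can be iterated finitely many times. Each use only extracts a subsequence and continues it, so the estimates on earlier intervals persist.

The reset field changes little over a short time. Suppose that $\phi\in H^2(\Omega)$ and $\nabla\phi\cdot\eta=0$. Then $\cL(c-\phi)=\alpha N+\Delta\phi-\beta\phi$, and Duhamel's formula gives
\begin{equation}\label{frozen}
\norm{c(t)-\phi}\le K(t-s)(1+\norm\phi_{H^2}),\qquad\norm{\nabla(c(t)-\phi)}\le K\sqrt{t-s}\,(1+\norm\phi_{H^2}).
\end{equation}

\subsection{Removal of vacuum and saturation}
The density left by Lemma \ref{stock} is unknown, and may equal $0$ or $1$ on large sets, where the mobility vanishes. We flatten it by a feedback that makes the cells repel each other.

\begin{proposition}\label{flat}
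For all $s>T_*$ and $\eps>0$, some pair $(M,p)$ with $\norm{M-m}<\eps$ is accessible at time $s$.
\end{proposition}
\begin{proof}
Fix $t_0\in(T_*,s)$ and a pair $(M_0,p_0)$ accessible at time $t_0$. Let $\lambda\ge2$ and divide $[t_0,s]$ into intervals $[t_k,t_{k+1}]$ of equal length $h\le\lambda^{-3}$. Given $(M_k,p_k)$ accessible at time $t_k$, apply Proposition \ref{reset} with
\[
\phi=-\lambda\cG(M_k-m),\qquad\theta=h.
\]
Let $(N,c)$ be the resulting free solution, and $(M_{k+1},p_{k+1})$ its value at $t_{k+1}$.

By \eqref{green} and \eqref{frozen}, $\norm{\nabla c}\le K\lambda$. For fixed $t\in[t_k,t_{k+1}]$, test \eqref{wN} with $v=\cG(N(t)-M_k)$. Using (a) and \eqref{green}, we get
\[
\norm{N(t)-M_k}_*^2=\int_\Omega(N(t_k)-M_k)v\,dx+\int_{t_k}^t\!\int_\Omega\big(A(N)\Delta v+\chi(N)\nabla c\cdot\nabla v\big)dx\,d\tau\le K\lambda h.
\]
With $\psi=\cG(N-m)$, this and \eqref{frozen} give $\norm{\nabla c+\lambda\nabla\psi}^2\le K\lambda^3h\le K$.

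Let $\Gamma(r)=\int_0^r\chi a$. Since $\Gamma\circ A^{-1}$ is $\mathcal C^1$, we have $\nabla\Gamma(N)=\chi(N)\nabla A(N)$. Also $\cE(N|m)=\cE(N)-\cE(m)$. So \eqref{en0} and Young's inequality give
\[
\frac d{dt}\cE(N|m)\le K-\lambda\int_\Omega\nabla\Gamma(N)\cdot\nabla\psi\,dx=K-\lambda\int_\Omega(\Gamma(N)-\Gamma(m))(N-m)\,dx.
\]
The quotient $(\Gamma(r)-\Gamma(m))/(r-m)$ is continuous and positive on all of $[0,1]$, because $0<m<1$. Moreover $\cE(N|m)\le K\norm{N-m}^2$. Hence the right-hand side is at most $K-\kappa\lambda\cE(N|m)$, with $\kappa>0$ independent of $\lambda$. By (a), the reset changes $\cE$ by at most $Kh$. Therefore
\[
\cE(M_{k+1}|m)\le e^{-\kappa\lambda h}\cE(M_k|m)+Kh.
\]
The final density $M$ satisfies $\cE(M|m)\le Ke^{-\kappa\lambda(s-t_0)}+K/\lambda$. Take $\lambda$ large and use \eqref{conv}.
\end{proof}

\subsection{Proof of Theorem \ref{pos}}
\emph{Step 1: a reference trajectory.} Fix $s\in(T_*,T_1)$. Extend $N_d$ to a continuous $\cM$-valued path on $\mathbb R$ that equals $m$ near $t=s$. Mollify it in time, apply $e^{\sigma\Delta}$ with small $\sigma>0$, and take a convex combination with $m$. This gives a smooth function $\bar N$ on $[s,T]\times\overline\Omega$ such that, for some $\delta>0$,
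\[
\bar N(t)\in\cM,\quad\delta\le\bar N\le1-\delta,\quad\nabla\bar N\cdot\eta=0,\quad\bar N(s)=m,\quad\sup_{[T_1,T]}\norm{\bar N-N_d}<\eps/2.
\]
Let $\phi(t)$ be the zero-mean solution of the Neumann problem
\begin{equation}\label{ref}
\nabla\cdot(\chi(\bar N)\nabla\phi)=\Delta A(\bar N)-\partial_t\bar N.
\end{equation}
The right-hand side is bounded and has zero mean. The coefficient is $\mathcal C^1$ and uniformly positive. Hence $\phi(t)$ is bounded in $W^{2,q}(\Omega)$ for every finite $q$, and $\nabla\phi$ is bounded. Since $\chi(\bar N)$, $a(\bar N)\nabla\bar N$ and $\partial_t\bar N$ are Lipschitz in time, the weak form of \eqref{ref} shows that $\phi:[s,T]\to H^1(\Omega)$ is Lipschitz. Below, $L$ and $\kappa$ are positive constants that may depend on $\bar N$, but not on $h$.

\emph{Step 2: repeated resets.} Divide $[s,T]$ by the points $t_k=s+kh$, with $h<\min(1,T_1-s)$. By Proposition \ref{flat}, start from a pair accessible at time $s$ whose density is within $h$ of $m$. On each $[t_k,t_{k+1}]$, apply Proposition \ref{reset} with the field $\phi(t_k)$ and
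\[
\theta=h^{3/2}.
\]
Let $(N^h,c^h)$ be the resulting piecewise free solution, taken right-continuous. By \eqref{frozen},
\begin{equation}\label{close}
\sup_{[s,T]}\norm{\nabla(c^h-\phi)}^2\le Lh,\qquad\norm{\phi(t_k)-c^h(t_k-)}\le Lh\quad(k\ge1).
\end{equation}
The choice of $\theta$ makes two errors small at once. By (a), the $L^1$ norms of the jumps of the density add up to at most $L\theta/h=Lh^{1/2}$. By (c) and $h^2/\theta=h^{1/2}$, there is a controlled solution $(N,C)$ on $[0,T]$ with
\begin{equation}\label{shadow}
\sup_{[s+h,T]}\norm{N-N^h}\le\varpi_1(Lh^{1/2})+h.
\end{equation}

\emph{Step 3: stability.} We use the dual norm, as in the uniqueness argument of \cite{LW}. Let $\psi=\cG(N^h-\bar N)$ and $e=\frac12\norm{\nabla\psi}^2$. Between two resets, \eqref{wN} and \eqref{ref} give
\begin{multline*}
e'+\int_\Omega\big(A(N^h)-A(\bar N)\big)(N^h-\bar N)\,dx\\
=\int_\Omega\big[(\chi(N^h)-\chi(\bar N))\nabla\phi+\chi(N^h)\nabla(c^h-\phi)\big]\cdot\nabla\psi\,dx.
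\end{multline*}
For $r\in[0,1]$ and $\bar r\in[\delta,1-\delta]$, we have $(A(r)-A(\bar r))(r-\bar r)\ge2\kappa(r-\bar r)^2$. So \eqref{close} and Young's inequality yield
\[
e'+\kappa\norm{N^h-\bar N}^2\le Le+Lh.
\]
Before the first reset, $e\le Lh^2$. By \eqref{green} and (a), each reset changes $e$ by at most $K\theta$. Gronwall's lemma gives
\[
\sup_{[s,T]}\norm{N^h-\bar N}_*^2+\int_s^T\norm{N^h-\bar N}^2dt\le Lh^{1/2}.
\]
Finally, \eqref{en}, \eqref{close} and the bound on the jumps give $\cE(N^h(t))\le\cE(N^h(\tau))+L(t-\tau)+Lh^{1/2}$ for $\tau\le t$. By Lemma \ref{up}, $\sup_{[T_1,T]}\norm{N^h-\bar N}\to0$ as $h\to0$. Together with \eqref{shadow}, this proves the theorem.\qed

\section{Failure of tracking before the waiting time}
This section proves Theorem \ref{neg} and Corollary \ref{cor}. After increasing $s_1$ slightly, we may assume $0<s_1<T_*$. Suppose, for a contradiction, that there are controlled solutions $(N_n,C_n)$ with
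\begin{equation}\label{contra}
N_n\to N_d\quad\text{in }L^2((s_1,s_2)\times B).
\end{equation}
Let $\cL W_n=\alpha N_n$ with $W_n(0)=C_0$. The functions $W_n$ are uniformly bounded, and so are their gradients for $t\ge s_1$. Since $C_n\ge0$, there is a constant $K_0$ such that
\[
u_n:=e^{\beta t}(C_n-W_n)+K_0\ge1.
\]
Extend $u_n$ by $K_0$ for $t<0$. It is then a smooth solution of the heat equation in $(-\infty,T)\times(D\cup\partial\Omega)$, with the Neumann condition on $\partial\Omega$. In the sense of distributions,
\begin{equation}\label{Nu}
\partial_tN_n-\Delta A(N_n)+\nabla\cdot\big(\chi(N_n)(e^{-\beta t}\nabla u_n+\nabla W_n)\big)=0.
\end{equation}

We use the parabolic Harnack inequality \cite{Mo} in the following form. Let non-negative solutions of the heat equation be given in a cylinder with connected base. If their values at points converging to an interior point $(t^*,x^*)$ are bounded, then they are locally uniformly bounded for $t<t^*$. Hence a subsequence converges there locally, with all derivatives. This remains true up to a smooth Neumann part of the boundary: flattening and even reflection lead to an equation with bounded measurable coefficients, to which \cite{Mo} applies.

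\subsection{A doubling estimate for the concentration}
We want to normalize $u_n$ and obtain a non-zero limit. The difficulty is that the controls are not uniformly bounded, so $u_n$ might grow so fast that all normalized limits vanish. The cell equation excludes this.

Let $\mathcal O=(s_1,s_2)\times(B\setminus\overline{B'})$ and fix a compact set $Z\subset\mathcal O$ of positive measure. Write $Q_r(t,x)=(t-r^2,t+r^2)\times B_r(x)$. By \eqref{contra} and the weak $(1,1)$ inequality for the maximal function over these cylinders, there are points $(t_n,x_n)\in Z$ such that
\begin{equation}\label{good}
\sup_{r>0}\frac1{|Q_r|}\iint_{Q_r(t_n,x_n)\cap\mathcal O}|N_n-\rho|\,dx\,dt\longrightarrow0.
\end{equation}
We may assume $(t_n,x_n)\to(\bar t,\bar x)$. Set $y_n(\sigma)=u_n(t_n-\sigma,x_n)$.

\begin{lemma}\label{doubling}
There is $\sigma_0>0$ such that $y_n(\sigma)\le2y_n(2\sigma)$ for all $\sigma\in(0,\sigma_0]$ and all large $n$.
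\end{lemma}
\begin{proof}
We first show that, for some $\sigma_0$ and $n_0$,
\begin{equation}\label{three}
|y_n(2\sigma)-y_n(4\sigma)|\le\tfrac14y_n(\sigma)\qquad\text{for }0<\sigma\le\sigma_0,\ n\ge n_0.
\end{equation}
Otherwise, along a subsequence, the inequality fails for some $\sigma_n=r_n^2\to0$. Let a tilde denote composition with $(t,x)\mapsto(t_n+r_n^2t,x_n+r_nx)$, and set $V_n=\tilde u_n/y_n(\sigma_n)$. These are positive solutions of the heat equation with $V_n(-1,0)=1$. By Harnack's inequality, a subsequence converges locally smoothly in $Q=(-5,-1)\times B_1(0)$ to a solution $V$. By \eqref{good}, $\tilde N_n\to\rho$ in $L^1(Q)$. Equation \eqref{Nu} becomes
\begin{multline*}
e^{-\beta(t_n+r_n^2t)}\,\nabla\cdot\big(\chi(\tilde N_n)\nabla V_n\big)\\
=-\frac1{y_n(\sigma_n)}\Big[\partial_t(\tilde N_n-\rho)-\Delta\big(A(\tilde N_n)-A(\rho)\big)+r_n\nabla\cdot\big(\chi(\tilde N_n)\widetilde{\nabla W_n}\big)\Big].
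\end{multline*}
Since $y_n\ge1$, the right-hand side tends to zero in the sense of distributions. Hence $\chi(\rho)\Delta V=0$, and so $\partial_tV=0$ in $Q$. This contradicts $|V(-2,0)-V(-4,0)|\ge1/4$ and proves \eqref{three}.

Fix $n\ge n_0$. By continuity of $u_n$, the inequality $y_n(\sigma)\le2y_n(2\sigma)$ holds for all sufficiently small $\sigma$. If it holds for some $\sigma\le\sigma_0$, then \eqref{three} gives
\[
y_n(4\sigma)\ge y_n(2\sigma)-\tfrac14y_n(\sigma)\ge\tfrac12y_n(2\sigma),
\]
which is the same inequality for $2\sigma$. Induction over dyadic scales ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{neg}}
Decrease $\sigma_0$ so that $\bar t-2\sigma_0>s_1$. Set $t^*=\bar t-\sigma_0$ and $\Lambda_n=y_n(\sigma_0)\ge1$. Since $D$ is connected, Harnack's inequality gives, along a subsequence,
\[
u_n/\Lambda_n\longrightarrow\Psi\ge0\quad\text{locally smoothly in }(-\infty,t^*)\times(D\cup\partial\Omega).
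\]
The limit solves the heat equation with the Neumann condition on $\partial\Omega$. By Lemma \ref{doubling},
\begin{equation}\label{nonzero}
\Psi(\bar t-2\sigma_0,\bar x)\ge\tfrac12.
\end{equation}

Suppose that $\Lambda_n$ has a bounded subsequence. Along it, $\nabla C_n$ is locally bounded in $(s_1,t^*)\times B$. By \eqref{en}, $\nabla A(N_n)$ is locally bounded in $L^2$ there, so $\nabla A(N_d)$ is locally square integrable. This is false, since $A(N_d)$ jumps across $\partial B'$. Hence $\Lambda_n\to\infty$, and therefore $\Psi=0$ for $t\le0$.

Divide \eqref{Nu} by $\Lambda_n$ and let $n\to\infty$. By \eqref{contra},
\[
\nabla\cdot(\chi(N_d)\nabla\Psi)=0\quad\text{in }(s_1,t^*)\times B.
\]
Since $\Psi$ is smooth, this means that, for $s_1<t<t^*$,
\[
\Delta\Psi=0\ \text{ in }B\setminus\partial B',\qquad(\chi(\rho)-\chi(\rho'))\,\partial_\eta\Psi=0\ \text{ on }\partial B'.
\]
So $\Psi(t,\cdot)$ is constant in $B'$. By spatial analyticity it is constant in $D$, and by the heat equation the constant does not depend on $t\in(s_1,t^*)$. It is positive by \eqref{nonzero}. After division by this constant, $\Psi$ satisfies the hypotheses of Proposition \ref{relax} with $\tau=s_1$. Hence $T_*\le s_1$, a contradiction.\qed

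\subsection{Proof of Corollary \ref{cor}}
Continuous paths are dense in $L^2(T_1,T;\cM)$, because $\cM$ is closed and convex. If $T_1\ge T_*$, Theorem \ref{pos} applies on $[T_1+\delta,T]$ for every small $\delta>0$. The remaining interval contributes at most $\delta|\Omega|$ to the squared distance. This proves density.

Let $T_1<T_*$. Choose $\rho,\rho'\in(0,1)$ with $\chi(\rho)\neq\chi(\rho')$ and small balls $B'\Subset B\Subset D$. Giving a suitable constant value outside $B$, we obtain an element of $\cM$ with a spot. Any path can be replaced by this element on $(T_1,T_1+\delta)$, with an arbitrarily small error in $L^2$. By Theorem \ref{neg}, the modified paths lie outside the closure of the controlled densities. This closure therefore has empty interior.

Finally, exchanging two infima gives $\lim_{\gamma\downarrow0}\inf J_\gamma=\inf J_0$. If $T_1\ge T_*$, the stated identity follows by approximating the projection of $N_d(t)$ onto $\cM$. If $T_1<T_*$, it fails for the modified paths above.\qed

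\section{Conclusion}
A bilinear control of the chemical in an arbitrarily small region suffices to make the cell density of the degenerate volume-filling model follow, approximately, any continuous motion compatible with its mass and with $0\le N\le1$. Under \eqref{H3}, the delay before this becomes possible is exactly the time needed to spread a uniform layer of chemical while keeping the concentration non-negative. This time is a property of the geometry alone.

Several questions are not settled here. The construction leaves the concentration large and gives no estimate on the size of the control. It uses $d\ge2$ to connect the small cubes. If only the final density is prescribed, we have shown that the minimal time is at most $T_*$, but not that it equals $T_*$.

\begin{thebibliography}{99}
\bibitem{BKU} M. Bendahmane, K. H. Karlsen and J. M. Urbano. On a two-sidedly degenerate chemotaxis model with volume-filling effect. \emph{Math. Models Methods Appl. Sci.}, 17:783--804, 2007.
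\bibitem{Br} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{CSSS} G. Chamoun, M. Saad, T. Sayah and S. Serhal. Bilinear optimal control for chemotaxis model: The case of two-sidedly degenerate diffusion with volume-filling effect. arXiv preprint, July 2024.
\bibitem{CG} F. W. Chaves-Silva and S. Guerrero. A uniform controllability result for the Keller--Segel system. \emph{Asymptot. Anal.}, 92, 2015. arXiv:1312.0444.
\bibitem{Co} J.-M. Coron. \emph{Control and Nonlinearity}. American Mathematical Society, 2007.
\bibitem{EGP} A. Enciso, M. \'A. Garc\'ia-Ferrero and D. Peralta-Salas. Approximation theorems for parabolic equations and movement of local hot spots. \emph{Duke Math. J.}, 168, 2019. arXiv:1710.03782.
\bibitem{FGGP} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, S. Guerrero and J.-P. Puel. Null controllability of the heat equation with boundary Fourier conditions: the linear case; and Exact controllability to the trajectories of the heat equation with Fourier boundary conditions: the semilinear case. \emph{ESAIM Control Optim. Calc. Var.}, 12:442--465 and 466--483, 2006.
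\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov. \emph{Controllability of Evolution Equations}. Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{GJZ} N. Geltner, A. J\"ungel and M. Zhang. Well-posedness and asymptotic limits for a degenerate Keller--Segel system with volume filling. arXiv:2605.21296, 2026.
\bibitem{GH} O. Glass and T. Horsin. Approximate Lagrangian controllability for the 2-D Euler equation. Application to the control of the shape of vortex patches. \emph{J. Math. Pures Appl.}, 93:61--90, 2010.
\bibitem{GZ} B.-Z. Guo and L. Zhang. Local exact controllability of a parabolic system of chemotaxis. arXiv:1303.4581, 2013.
\bibitem{HP} T. Hillen and K. Painter. Global existence for a parabolic chemotaxis model with prevention of overcrowding. \emph{Adv. in Appl. Math.}, 26:280--301, 2001.
\bibitem{J} B. F. Jones, Jr. An approximation theorem of Runge type for the heat equation. \emph{Proc. Amer. Math. Soc.}, 52:289--292, 1975.
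\bibitem{KS} E. F. Keller and L. A. Segel. Initiation of slime mold aggregation viewed as an instability. \emph{J. Theoret. Biol.}, 26:399--415, 1970.
\bibitem{LW} Ph. Lauren\c cot and D. Wrzosek. A chemotaxis model with threshold density and degenerate diffusion. In \emph{Nonlinear Elliptic and Parabolic Problems}, pages 273--290. Birkh\"auser, 2005.
\bibitem{LTZ} J. Loh\'eac, E. Tr\'elat and E. Zuazua. Minimal controllability time for the heat equation under unilateral state or control constraints. \emph{Math. Models Methods Appl. Sci.}, 27:1587--1644, 2017.
\bibitem{Mo} J. Moser. A Harnack inequality for parabolic differential equations. \emph{Comm. Pure Appl. Math.}, 17:101--134, 1964; correction, 20:231--236, 1967.
\bibitem{PZ} D. Pighin and E. Zuazua. Controllability under positivity constraints of semilinear heat equations. \emph{Math. Control Relat. Fields}, 8, 2018. arXiv:1711.07678.
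\bibitem{SY} O. Shibata and T. Yokota. Global well-posedness and flat-hump-shaped stationary solutions for degenerate chemotaxis systems with threshold density. arXiv:2604.07978, 2026.
\bibitem{TY} Q. Tao and Y. Yang. Small-time global boundary controllability of chemotaxis--fluid systems under nonnegativity constraints. arXiv:2611.39578, 2026.
\bibitem{TZ} Q. Tao and M. Zhang. Exact controllability to nonnegative trajectory for a chemotaxis system. arXiv:2109.02305, 2021.
\end{thebibliography}
\end{document}
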